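# Two-Way Treatment Switching Identifies Heterogeneous Treatment Effects in Open-Label Trials without the Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When trial participants switch treatment for reasons related to prognosis, the randomized assignment is often used as an instrument. Such analyses usually assume that assignment has no direct effect and that the treatment effect is common to all patients. We show that both assumptions can be dropped when switching occurs in both arms and confounding is due to finitely many latent patient types. Switching rates are unspecified functions of time, type and arm. Either the treatment effect or the direct effect of assignment may vary arbitrarily with type and time, provided the other is common on a known scale, such as the hazard difference or ratio. For almost every choice of the nuisance functions, all four counterfactual survival curves are then identified. Allowing one more free function destroys identification. If both effects are additive, an explicit rank condition suffices. We also construct an estimator of cumulative effects after a landmark time that converges at the root-$n$ rate to a Gaussian process.

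## 1 Introduction

Patients in a randomized trial often move to the other arm's treatment, and those who move seldom have the same prognosis as those who stay. Weighting methods correct for this if all common causes of switching and the outcome are recorded (Robins and Finkelstein 2000).

Instrumental variable methods allow unrecorded causes (Robins and Tsiatis 1991; Ying and Tchetgen Tchetgen 2023; Michiels et al. 2025). They require the exclusion restriction and a structural model with a common treatment effect. Wang et al. (2026) avoid the structural model by targeting always-compliers, but retain exclusion. In an open-label trial exclusion is doubtful, because knowledge of the assignment can change care and behavior.

The closest work is Ying (2022), who adds a direct effect of assignment to a structural cumulative survival model. Both effects are additive and common to all patients. Following Lewbel (2012) and Tchetgen Tchetgen et al. (2021), they are separated by assuming that assignment $Z$ and the confounder $U$ do not interact in the mean of treatment. For a single switch at time $W$, the latent variable form of this assumption says that
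$$P(W\le t\mid Z=0,U)+P(W\le t\mid Z=1,U)\quad\text{does not depend on }U.$$
It therefore fails if sicker patients switch more often in both arms. The resulting estimating equation can also be singular, and the choice of its solution is imposed as an assumption.

In this paper we use a different source of information. Patients who switch at different times are different mixtures of latent types, and their later survival reveals these mixtures up to finitely many constants. Two arms are enough to determine the constants that matter. There are four results.

1. In the additive model, a rank condition replaces the no-interaction assumption and gives an equation with a unique solution (Theorem 1).
2. For almost every choice of nuisance functions, either of the two effects can be left entirely unrestricted (Theorem 2). This is the main result. In particular, one can identify a treatment that helps some latent types and harms others, with no valid instrument, covariate or measured proxy.
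3. Identification fails if the remaining restriction is relaxed by one function, or if only one arm switches and there are no covariates (Proposition 1).
4. Cumulative effects after a landmark time are estimable at the root-$n$ rate (Theorem 3).

The price is a finite number of types. Ying (2022) allows a continuous confounder, so the two sets of assumptions are not nested. As in that paper, treatment has no carry-over effect.

Abbring and van den Berg (2003) also identify effects from the timing of treatment. They use mixed proportional hazards with continuously varying covariates, or repeated spells. We use neither, and adopt discrete heterogeneity as in Heckman and Singer (1984). Liu et al. (2026) study violations of exclusion for a point treatment.

Several of our tools have precedents. Rank arguments and generic identification are standard for latent classes and proxies (Allman et al. 2009; Kasahara and Shimotsu 2009; Miao et al. 2018). The eigenvalue step in Theorem 1 resembles blind calibration (Balzano and Nowak 2007). Lemma 2 is a variant of Sussmann's (1979) theorem that generic inputs to an analytic control system separate all distinguishable states. Here the nuisance hazards play the role of inputs, and we prove the version we need. The estimator smooths the data and then fits a differential equation, in the spirit of Gugushvili and Klaassen (2012).

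Section 2 gives the models and assumptions, Section 3 the identification results, and Section 4 the estimator. All proofs are in the appendix.

## 2 Preliminaries

We work on $[0,\tau]$ with the following notation.

- $Z\in\{0,1\}$ is the assignment, with $0<P(Z=1)<1$. The event time is $T$ and the censoring time is $C$.
- $W$ is the switching time. The treatment received is $D(t)=Z$ before $W$ and $D(t)=1-Z$ afterwards.
- $U\in\{1,\dots,K\}$ is an unobserved baseline type.
- $\mathbf 1$ is the vector of ones and $\circ$ is the entrywise product. Division and scalar functions act entrywise on vectors. A prime denotes a time derivative.

**Assumption 1 (Latent types).** We have $P(U=k\mid Z)=\pi_k>0$. Given $Z=z$, $U=k$ and the past, an event-free patient who has not yet switched does so at rate $a_{zk}(t)$. The event hazard is $\lambda_k\{t;D(t),z\}$, both in the trial and under interventions on assignment and treatment. All rates are positive and continuous.

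The targets are the survival curves under assignment $z$ and sustained treatment $d$:
$$\theta_{d,z}(t)=\sum_k\pi_k\exp\Big\{-\int_0^t\lambda_k(r;d,z)\,dr\Big\}.$$
Contrasts in $d$ are treatment effects. Contrasts in $z$ are controlled direct effects of assignment.

**Assumption 2 (Independent censoring).** $C$ is independent of $(T,W,Z,U)$, and $P(C>\tau)>0$.

Let $x_z=(\lambda_k(\cdot;z,z))_k$ and $y_z=(\lambda_k(\cdot;1-z,z))_k$ be the hazards before and after switching in arm $z$. Define the $K$-vectors
$$p_z(t)=\pi\circ e^{-\int_0^t(a_z+x_z)},\qquad G_z(t)=e^{-\int_0^ty_z},\qquad \psi_z=p_z\circ a_z/G_z .$$
Apart from the laws of $Z$ and $C$, the observed law is equivalent to the functions
$$
\begin{aligned}
S_z(t)&=P(W>t,\,T>t\mid Z=z)=\mathbf 1^\top p_z(t),\\
Q_z(w,t)&=\partial_wP(W\le w,\,T>t\mid Z=z)=\psi_z(w)^\top G_z(t),\qquad w\le t.
\end{aligned}\tag{1}
$$

**Assumption 3 (Rank).** For each $z$ and $s\in(0,\tau)$, the coordinates of $\psi_z$ are linearly independent on $[0,s]$, and those of $G_z$ are linearly independent on $[s,\tau]$.

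Equivalently, the observable kernel $Q_z$ has rank $K$ on $[0,s]\times[s,\tau]$.

A *rival* is a specification in the same model with the same observed law, which either has at most $K$ types or satisfies Assumption 3 with its own number of types. A quantity is *identified* if every rival gives it the true value. Thus $K$ need not be known if Assumption 3 is maintained.

### Effect models

The continuous-time, latent-type version of the model of Ying (2022) is
$$\lambda_k(t;d,z)=\lambda_k(t;0,0)+d\,b_D(t)+z\,b_Z(t),\tag{2}$$
with cumulative effects $B_D(t)=\int_0^tb_D$ and $B_Z(t)=\int_0^tb_Z$.

Our main result concerns two much larger models. Let $\ell$ be a known real-analytic link on $(0,\infty)$ with positive derivative and $\ell(\infty)=\infty$. Examples are the identity and the logarithm. Let $b$ be an unknown continuous function.

- **Model D (common treatment effect).** For all $k,z$, $\ \ell\{\lambda_k(t;1,z)\}-\ell\{\lambda_k(t;0,z)\}=b(t)$. The direct effect of assignment is unrestricted.
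- **Model Z (common direct effect).** For all $k,d$, $\ \ell\{\lambda_k(t;d,1)\}-\ell\{\lambda_k(t;d,0)\}=b(t)$. The treatment effect is unrestricted. The exclusion restriction is the case $b\equiv0$.

Put $g(\lambda,\beta)=\ell^{-1}\{\ell(\lambda)+\beta\}$. This function is analytic on an open domain, and its partial derivatives $g_\lambda$ and $g_\beta$ are positive. For fixed $\beta$ it is defined for $\lambda$ in a half-line extending to $+\infty$. Both models take the form
$$x_z=g(y_{\sigma(z)},\varepsilon_zb),\qquad \varepsilon_z=2z-1,\tag{3}$$
where $\sigma(z)=z$ in Model D and $\sigma(z)=1-z$ in Model Z.

A specification therefore consists of $\pi$, $b$ and the nuisance functions
$$u=(a_0,a_1,y_0,y_1)\in C([0,\tau],\mathbb R^{4K}).$$
For fixed $b$, the admissible $u$ form an open set.

Call a random continuous $u$ *diffuse* if its coordinates are independent and each has a joint density at any finite set of distinct times in $(0,\tau)$. A property holds for **almost every** $u$ if it holds outside a single Borel set that has probability zero under every diffuse law. This is a strong form of prevalence (Hunt et al. 1992).

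For example, take any nuisance functions and add arbitrarily small independent Gaussian processes with squared-exponential covariance. The property then holds with probability one. In particular, no roughness of the hazards is required.

## 3 Identification

Assumptions 1 and 2 are in force throughout. We begin with the additive model, where no exceptional set is needed.

**Theorem 1.** *Under model (2) and Assumption 3, the function $m=\exp(B_D-B_Z)$ is identified, and $B_D$ is the unique continuous solution $B$ of*
$$e^{B(t)}S_1(t)-m(t)e^{-B(t)}S_0(t)=\int_0^t\big\{m(t)e^{-B(w)}Q_0(w,t)-e^{B(w)}Q_1(w,t)\big\}\,dw.\tag{4}$$
*Hence $B_D$, $B_Z$ and all four curves $\theta_{d,z}$ are identified on $[0,\tau]$.*

Suppose, for instance, that $\lambda_k(\cdot;0,0)$ and $a_{zk}$ are constant in time. Assumption 3 then holds whenever the types have distinct hazards and, within each arm, distinct switching rates. Sicker patients may switch faster in both arms, and the two arms may have identical switching rates.

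**Theorem 2.** *Fix $K$, $\pi$, a link $\ell$, a continuous function $b$, and either Model D or Model Z. For almost every admissible $u$, Assumption 3 holds and:*

*(a) The function $b$ and all four curves $\theta_{d,z}$ are identified on $[0,\tau]$.*

*(b) In Model Z, the type probabilities, the switching rates and all $4K$ hazard functions are identified up to relabeling of the types.*

*(c) In Model D the same is true up to relabeling within each arm, unless $\lambda\mapsto g\{\lambda,b(t)\}$ is a translation for every $t$.*

Identification is global, and rivals need not be generic. The function $b$ is arbitrary, so $b\equiv0$ is covered.

The idea is as follows. By (1), the survival of switchers determines $y_z$ up to a constant matrix. Given these matrices and $\pi$, the non-switchers in each arm yield a version of $b$, and a rival must make the two versions agree at all times. For almost every $u$, this can happen only if the agreement is an identity in the current hazards. We may then evaluate that identity at hazards that are equal across types. There confounding disappears, which forces the rival's effect to equal $b$.

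The same argument covers one-way crossover when a binary baseline covariate is available.

**Corollary 1.** *Replace the two arms by two strata whose members all start untreated. Allow type probabilities, switching rates and hazards to differ between strata, and let the treatment effect be $b(t)$ on the scale $\ell$ for every type in both. For almost every admissible $u$, the function $b$ and the always-treated and never-treated survival curves of each stratum are identified.*

Of the $4K$ hazard functions, model (2) leaves $K+2$ free, whereas Models D and Z leave $2K+1$ free. The natural enlargement to $2K+2$ is not identified.

**Proposition 1.** *Let $K\ge2$.*

*(a) Enlarge either model by replacing $b$ in (3) with two functions $b^{(0)},b^{(1)}$. At every specification satisfying Assumption 3, neither $\theta_{1,0}$ nor $\theta_{0,1}$ is identified.*

*(b) Suppose that $a_1\equiv0$ and that Assumption 3 holds in arm 0. Then $B_D$ is not identified, even under model (2).*

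## 4 Estimation

Suppose we observe $n$ independent patients and know $K$. Fix $0<s_0<s_1<\tau$. We estimate $B(t)=\int_{s_0}^tb$ for $t\in[s_0,s_1]$.

Let $A_z(w,t)=P(W\le w,T>t\mid Z=z)$. In each arm choose times $w_1,\dots,w_K<s_0$ and $t_1,\dots,t_K>s_1$ such that the matrix $\mathbb A_z=(A_z(w_j,t_i))_{i,j}$ is invertible. Such times exist by Assumption 3. Define the observable functions
$$
\begin{aligned}
\Gamma_z(t)&=(A_z(w_j,t))_j, & \eta_z&=-\Gamma_z'/\Gamma_z,\\
\phi_z(t)&=\Gamma_z(t)\circ\big\{\mathbb A_z^{-1}(Q_z(t,t_i))_i\big\}, & h_z&=-S_z'-\mathbf 1^\top\phi_z .
\end{aligned}
$$
Here $\eta_z$ lists the hazards of $K$ cohorts of early switchers.

By (1), $\Gamma_z=L_zG_z$, where $L_z$ is the invertible matrix with rows $\int_0^{w_j}\psi_z^\top$. Put $M_z=\operatorname{diag}(G_z)^{-1}L_z^{-1}\operatorname{diag}(\Gamma_z)$. Substitution gives
$$M_z\mathbf 1=\mathbf 1,\qquad y_z=M_z\eta_z,\qquad \phi_z=M_z^\top(p_z\circ a_z),\qquad h_z=p_z^\top x_z .$$
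The true quantities therefore solve the following system, with $b^{(0)}=b^{(1)}=b$:
$$
\begin{aligned}
M_z'&=\operatorname{diag}(M_z\eta_z)M_z-M_z\operatorname{diag}(\eta_z),\\
p_z'&=-M_z^{-\top}\phi_z-p_z\circ x_z,\\
h_z&=p_z^\top x_z,\qquad x_z=g(M_{\sigma(z)}\eta_{\sigma(z)},\varepsilon_zb^{(z)}).
\end{aligned}\tag{5}
$$
The last line determines $b^{(z)}$ by monotonicity. The system can thus be solved forward from a finite-dimensional starting value
$$\omega=\big(M_z(s_0),\ p_z(s_0)/S_z(s_0)\big)_{z=0,1},$$
in which each matrix row and each vector sums to one. The estimator has three steps.

1. Estimate $A_z$ and $S_z$ by within-arm proportions, with $\min(T,C)$ in place of $T$, divided by the Kaplan–Meier estimate of $P(C>t)$. Smooth the estimated curves $A_z(w_j,\cdot)$, $A_z(\cdot,t_i)$ and $S_z$ with a compactly supported $C^1$ kernel of order three and bandwidth $n^{-1/5}$. Substitute to obtain $\hat\eta_z,\hat\phi_z,\hat h_z$.
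2. For each $\omega$, solve (5) with these inputs and put $\hat B^{(z)}(t;\omega)=\int_{s_0}^t\hat b^{(z)}$.
3. Choose $\hat\omega$ to minimize $\int_{s_0}^{s_1}(\hat B^{(0)}-\hat B^{(1)})^2dt$, up to $o(1/n)$. Let $\hat B$ be the average of the two curves at $\hat\omega$.

We consider three cases:

- (i) Model Z, with any link.
- (ii) Model D, when $g\{\cdot,b(t)\}$ is not a translation for some $t\in(s_0,s_1)$.
- (iii) Model D with the identity link.

In cases (i) and (ii), the search is restricted to solutions along which $\|M_z^{\pm1}\|\le1/c$ and the entries of $p_z$, $x_z$ and $M_z\hat\eta_z$ lie in $[c,1/c]$, for a fixed $c>0$.

In case (iii) the types need not be recovered. We fix $M_z\equiv I$, take $g(\lambda,\beta)=\lambda+\beta$ on all of $\mathbb R^2$, and allow signed $p_z$ with $\|p_z\|\le1/c$. Differentiation shows that $(I,M_z^\top p_z,b)$, formed from the true quantities, solves (5). We regard it as the true solution in this case.

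In every case, $c$ is taken small enough that the true solution satisfies the bounds strictly.

**Theorem 3.** *Fix $K$, $\pi$, $\ell$ and $b$ in one of cases (i)–(iii). The following holds for almost every admissible $u$. If all rates are twice continuously differentiable and the censoring distribution is continuous on $[0,\tau]$, then $\sqrt n(\hat B-B)$ converges weakly in $C[s_0,s_1]$ to a zero-mean Gaussian process. In cases (i) and (ii) the same holds, jointly and after relabeling, for the fitted values of all $4K$ cumulative hazards $\int_{s_0}^t\lambda_k(r;d,z)\,dr$.*

The landmark $s_0>0$ is needed because very few patients have switched near time zero. To see this, take $K=1$ in (2) and add $n^{-1/2}(\kappa,-\kappa)$ to $(b_D,b_Z)$. Only post-switch hazards change. The Kullback–Leibler divergence between the two sample laws is therefore $O(\int t\kappa^2dt)$, while $B_D(t)$ moves by $n^{-1/2}\int_0^t\kappa$. For $\kappa(t)=|\log\rho|^{-3/4}/(t+\rho)$ and $\rho\downarrow0$, the first integral tends to zero and the second to infinity. No estimator of $B_D(t)$ is thus root-$n$ consistent uniformly over a neighborhood.

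Theorem 3 is a pointwise asymptotic result, and we have not studied finite-sample performance. Large variances should be expected when switching is rare or the types are similar.

## Appendix A. Identification

Tildes denote the quantities of a rival.

**Lemma 1.** *Under Assumption 3, every rival has $K$ types. There are constant invertible matrices $R_z$ with $R_z\mathbf 1=\mathbf 1$ such that $\tilde G_z=R_zG_z$ and $\tilde\psi_z=R_z^{-\top}\psi_z$ on $[0,\tau]$.*

*Proof.* The kernel $Q_z$ has rank $K$ on each rectangle $[0,s]\times[s,\tau]$. Either kind of rival therefore has exactly $K$ types and satisfies Assumption 3.

Drop the index $z$. Evaluate (1) at $K$ points $w\le s$ at which the vectors $\tilde\psi(w)$ are independent. This gives $\tilde G=R^{(s)}G$ on $[s,\tau]$ for some matrix $R^{(s)}$. Independence of the coordinates of $\tilde G$ makes $R^{(s)}$ invertible. Independence of those of $G$ on every terminal interval shows that $R^{(s)}=R$ does not depend on $s$. Letting $s\downarrow0$ gives $\tilde G=RG$ on $[0,\tau]$, and hence $R\mathbf 1=\mathbf 1$.

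Finally, $\{\psi(w)-R^\top\tilde\psi(w)\}^\top G$ vanishes on $[w,\tau]$. Thus $\psi=R^\top\tilde\psi$ for $w<\tau$, and at $\tau$ by continuity. ∎

The next lemma says that an analytic constraint holding along a generic path must be an identity in the current value of $u$.

**Lemma 2.** *Let $O\subset\mathbb R^q\times\mathbb R^{4K}\times\mathbb R$ be open. Let $f:O\to\mathbb R^q$ and $F:O\to\mathbb R$ be real-analytic functions of $(\xi,v,\beta)$, and fix a continuous $b$. Almost every $u$ has the following property. Whenever a path $(\xi,u,b)$ in $O$ satisfies*
$$\xi'=f(\xi,u,b),\qquad F(\xi,u,b)=0$$
*on an open interval $\mathcal I\subset(0,\tau)$, then for each $t\in\mathcal I$ the function $v\mapsto F\{\xi(t),v,b(t)\}$ vanishes on the connected component of its domain containing $u(t)$.*

*Proof.* Suppose the conclusion fails. By analyticity, some partial derivative of $F$ in $v$ does not vanish identically along the path. Take one of lowest order and write it as $\partial H/\partial v_j$, where $H$ is a derivative of one order less. Then $H$ vanishes along the path.

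There are a compact box $\mathcal B\subset O$ with rational corners and rationals $r_0<r_1$ in $\mathcal I$ such that $\partial H/\partial v_j\ne0$ on $\mathcal B$ and the path stays in $\mathcal B$ during $[r_0,r_1]$. Only countably many choices of $(H,j,\mathcal B,r_0,r_1)$ exist, so it suffices to treat one.

Let $\mathcal N$ be the set of $u$ for which some path in $\mathcal B$ satisfies $\xi'=f$ and $H=0$ on $[r_0,r_1]$. This set is closed, by the Arzelà–Ascoli theorem. Let $u,u^*\in\mathcal N$ differ only in coordinate $j$, and let $\xi,\xi^*$ be corresponding solutions. Since $|\partial H/\partial v_j|$ is bounded below on the box, the mean value theorem gives
$$|u_j(t)-u_j^*(t)|\le c_1|\xi(t)-\xi^*(t)|.$$
As $f$ is Lipschitz on $\mathcal B$, Gronwall's inequality yields
$$\sup_{[r_0,r_1]}|u_j-u_j^*|\le c_2|\xi(r_0)-\xi^*(r_0)|.$$

Now fix $q+1$ distinct times in $[r_0,r_1]$ and all coordinates of $u$ except the $j$th. As $u$ ranges over this section of $\mathcal N$, the values of $u_j$ at those times lie in a Lipschitz image of a subset of $\mathbb R^q$. That image is Lebesgue-null in $\mathbb R^{q+1}$. By independence and Fubini's theorem, $\mathcal N$ is null under every diffuse law. ∎

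The exceptional set does not depend on the interval or on the initial state. We apply the lemma finitely many times and discard the union of the exceptional sets.

For a rival in Model D or Z, define $P_z=\operatorname{diag}(\tilde G_z)^{-1}R_z\operatorname{diag}(G_z)$. Lemma 1 gives
$$P_z\mathbf 1=\mathbf 1,\qquad \tilde y_z=P_zy_z,\qquad \tilde p_z\circ\tilde a_z=P_z^{-\top}(p_z\circ a_z).$$
Also, $p_z^\top x_z=-S_z'(t)-Q_z(t,t)$ is observable. Hence
$$P_z'=\operatorname{diag}(P_zy_z)P_z-P_z\operatorname{diag}(y_z),\tag{6}$$
$$\tilde p_z'=-P_z^{-\top}(p_z\circ a_z)-\tilde p_z\circ g(P_{\sigma(z)}y_{\sigma(z)},\varepsilon_z\tilde b),\tag{7}$$
$$\tilde p_z^\top g(P_{\sigma(z)}y_{\sigma(z)},\varepsilon_z\tilde b)=p_z^\top g(y_{\sigma(z)},\varepsilon_zb).\tag{8}$$
The true $p_z$ satisfies
$$p_z'=-p_z\circ\{a_z+g(y_{\sigma(z)},\varepsilon_zb)\}.\tag{9}$$

**Lemma 3.** *The following holds for almost every admissible $u$. Let $(P_z,\tilde p_z,\tilde b)$ solve (6)–(8) on an open interval $\mathcal I$, with $P_z$ invertible, $P_z\mathbf 1=\mathbf 1$, $\tilde p_z>0$ and $\mathbf 1^\top\tilde p_z=S_z$. Then:*

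*(a) $\tilde b=b$ and $P_{\sigma(z)}^\top\tilde p_z=p_z$ on $\mathcal I$.*

*(b) In Model Z, $P_0=P_1$ is a constant permutation matrix.*

*(c) In Model D, each $P_z$ is a constant permutation matrix if $g\{\cdot,b(t)\}$ is not a translation for some $t\in\mathcal I$.*

*For $g(\lambda,\beta)=\lambda+\beta$ on $\mathbb R^2$, part (a) holds without the condition $\tilde p_z>0$.*

*Proof.* Throughout, Lemma 2 is applied with state $\xi=(P_z,\tilde p_z,p_z)_{z=0,1}$.

**Step 1: the effect.** The left side of (8) for $z=0$ has a derivative in $\tilde b$ of constant nonzero sign. By the analytic implicit function theorem, this equation defines $\tilde b$ as an analytic function of $(\xi,y_{\sigma(0)},b)$ on the open set where a solution exists. Positivity of $\tilde p_z$ is used only here, and for the additive $g$ it is enough that $\mathbf 1^\top\tilde p_z>0$.

Substitute this function into (6), (7) and (9). Apply Lemma 2, taking $F$ to be the difference of the two sides of (8) for $z=1$. Fix $t$ and vary only the argument $y=y_{\sigma(1)}$. This leaves $\tilde b$ unchanged, because $\sigma(1)\ne\sigma(0)$. We obtain
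$$\tilde p_1^\top g(P_{\sigma(1)}y,\varepsilon_1\tilde b)=p_1^\top g(y,\varepsilon_1b)$$
for every $y$ at which both sides are defined, since those $y$ form an intersection of open half-spaces and hence a connected set.

As $P_{\sigma(1)}\mathbf 1=\mathbf 1$, this set contains $\lambda\mathbf 1$ for all large $\lambda$. At such a point the identity reads $S_1\,g(\lambda,\varepsilon_1\tilde b)=S_1\,g(\lambda,\varepsilon_1b)$. Hence $\tilde b=b$.

**Step 2: the type distribution.** From now on set $\tilde b=b$ in the system. Fix $z$ and abbreviate $P=P_{\sigma(z)}$ and $y=y_{\sigma(z)}$. By Lemma 2, equation (8) is an identity in $y$. Its gradient at $y=\lambda\mathbf 1$ gives
$$g_\lambda(\lambda,\varepsilon_zb)\,(P^\top\tilde p_z-p_z)=0.$$
This proves (a).

Put $\delta(\lambda)=g(\lambda,\varepsilon_zb)-\lambda$, with derivative $\delta_\lambda$. Differentiating $P^\top\tilde p_z=p_z$ in time and using (6), (7) and (9) gives
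$$(I-P^\top P_z^{-\top})(p_z\circ a_z)+p_z\circ\delta(y)-P^\top\{\tilde p_z\circ\delta(Py)\}=0.\tag{10}$$
By Lemma 2, applied to each coordinate, (10) is an identity in $(a_z,y)$.

By (6), an entry of $P_z$ that vanishes at one time vanishes at all times. An invertible matrix with unit row sums and at most one nonzero entry per row is a permutation matrix. It therefore remains to find one time at which each row has at most one nonzero entry.

**Step 3: Model Z.** The coefficient of $a_z$ in (10) must vanish, so $P_0=P_1=P$ on $\mathcal I$. Subtract the two equations (6). With $\Delta=y_0-y_1$, this gives
$$P_{kj}\{(P\Delta)_k-\Delta_j\}=0\quad\text{for all }k,j.$$
For almost every $u$, the coordinates of $\Delta$ are distinct at every rational time in $(0,\tau)$. At such a time each row of $P$ has at most one nonzero entry. This proves (b).

**Step 4: Model D.** Here $P=P_z$, so the first term of (10) is zero. The maps $g(\cdot,b)$ and $g(\cdot,-b)$ are inverses, so one is a translation only if the other is. By hypothesis and continuity, there are a number $\lambda$ and a subinterval of $\mathcal I$ on which $\delta_\lambda(\lambda)\neq0$. On that subinterval, the Jacobian of (10) at $y=\lambda\mathbf 1$ gives
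$$P^\top\operatorname{diag}(\tilde p_z)P=\operatorname{diag}(p_z).$$

Differentiate this identity in time. The result is affine in $a_z$, and by Lemma 2 its linear part vanishes. That is,
$$P^\top\operatorname{diag}(P^{-\top}\nu)P=\operatorname{diag}(\nu)\quad\text{for all }\nu\in\mathbb R^K.$$
Take $\nu^\top$ to be the $k$th row of $P$. The left side is then $\nu\nu^\top$, so $P_{ki}P_{kj}=0$ for $i\ne j$. This proves (c). ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Under (2) we have $G_1=mG_0$, and likewise $\tilde G_1=\tilde m\tilde G_0$. By Lemma 1,
$$R_0^{-1}R_1G_0(t)=\{\tilde m(t)/m(t)\}\,G_0(t).$$
The continuous function $\tilde m/m$ thus takes its values among the finitely many eigenvalues of a fixed matrix. It equals one at $t=0$, so $\tilde m=m$.

Since $x_z-y_z=\varepsilon_zb_D\mathbf 1$, we have $(e^{\varepsilon_zB_D}p_z/G_z)'=-e^{\varepsilon_zB_D}\psi_z$. Integrate and take the inner product with $G_z(t)$:
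$$e^{\varepsilon_zB_D(t)}S_z(t)+\int_0^te^{\varepsilon_zB_D(w)}Q_z(w,t)\,dw=\pi^\top G_z(t)=\theta_{1-z,z}(t).\tag{11}$$
Together with $G_1=mG_0$, this gives (4).

The derivative of the left side of (4) in $B(t)$ is at least $2(mS_0S_1)^{1/2}$, which is bounded away from zero. Any two continuous solutions therefore satisfy $|B-\tilde B|(t)\le c_1\int_0^t|B-\tilde B|$, and Gronwall's inequality gives $B=\tilde B$.

Finally, $B_Z=B_D-\log m$. Equation (11) gives two of the curves $\theta_{d,z}$, and (2) gives the other two. ∎

### B.2 Proof of Theorem 2 and Corollary 1

We first verify Assumption 3. If $\gamma^\top G_z=0$ on an interval for a constant vector $\gamma$, then $\gamma^\top(G_z\circ y_z)=0$ there. Lemma 2 with state $(\gamma,G_z)$ makes this an identity in $y_z$, so $\gamma=0$. Similarly, if $\gamma^\top(p_z\circ a_z/G_z)=0$ on an interval, Lemma 2 with state $(\gamma,p_z,G_z)$ makes it an identity in $a_z$, so $\gamma=0$. Thus Assumption 3 holds for almost every admissible $u$.

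Every rival now satisfies the hypotheses of Lemma 3 on $(0,\tau)$. Hence $\tilde b=b$, including at the endpoints by continuity.

In the situations of Lemma 3(b) and (c), relabel the rival so that $P_z=I$. The relabeling is common to both arms in Model Z and is made arm by arm in Model D. Then $\tilde y_z=y_z$ and $\tilde p_z=p_z$. It follows that $\tilde\pi=\pi$, $\tilde a_z=a_z$ and, by (3), $\tilde x_z=x_z$. This proves (b) and (c), and proves (a) in those situations.

There remains Model D when $g\{\cdot,b(t)\}$ is a translation for every $t$. Since $P_z(0)=R_z$, Lemma 3(a) gives $R_z^\top\tilde\pi=\pi$. Therefore
$$\tilde\theta_{1-z,z}=\tilde\pi^\top R_zG_z=\theta_{1-z,z}.$$
Moreover, $x_z-y_z=\tilde x_z-\tilde y_z=\delta_z(t)\mathbf 1$ for a single scalar function $\delta_z$. In both specifications, $\theta_{z,z}(t)=\exp(-\int_0^t\delta_z)\,\theta_{1-z,z}(t)$. This completes (a).

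Neither this proof nor Appendix A uses the particular signs $\varepsilon_z$ or the equality $p_0(0)=p_1(0)$. Taking $\sigma(z)=z$, $\varepsilon_0=\varepsilon_1=-1$ and stratum-specific type probabilities proves Corollary 1. ∎

### B.3 Proof of Proposition 1

(a) Let $\tilde\pi\ne\pi$ be a probability vector close to $\pi$. Set $P_z=I$, and solve (7)–(8) in each arm with its own function $\tilde b^{(z)}$, starting from $\tilde p_z(0)=\tilde\pi$.

Near the true path, (8) defines $\tilde b^{(z)}$ as a function that is smooth in $\tilde p_z$ and continuous in $t$. By continuous dependence on initial values, the solution exists and is positive on $[0,\tau]$.

Define $\tilde y_z=y_z$ and $\tilde a_z=p_z\circ a_z/\tilde p_z$. Then $\tilde G_z=G_z$ and $\tilde\psi_z=\psi_z$. Summing the coordinates of (7) and using (8) gives $\tilde S_z=S_z$. We have thus constructed a rival. By Assumption 3, $\tilde\pi^\top G_z\not\equiv\pi^\top G_z$ for both $z$.

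(b) Apply this construction to arm 0 with the identity link. It gives $\tilde b_D$, and we set $\tilde\lambda_k(\cdot;0,0)=y_{0k}-\tilde b_D$. Arm 1 reveals only $S_1=e^{-B_Z}\pi^\top G_0$, which is matched by
$$\tilde B_Z=B_Z+\log(\tilde\pi^\top G_0/\pi^\top G_0).$$
All hazards remain positive when $\tilde\pi$ is close to $\pi$. If $\tilde B_D$ equaled $B_D$, then (11) for $z=0$ would give $\tilde\pi^\top G_0\equiv\pi^\top G_0$, which is false. ∎

### B.4 Proof of Theorem 3

We expand the estimated inputs and then the solution of (5). Next we prove consistency and injectivity of the derivative in $\omega$. These together give the limit. Write $\omega_0$ for the true starting value.

**Step 1: the inputs.** Let $\mathcal A(t)$ collect $A_z(w_j,t)$, $A_z(t,t_i)$ and $S_z(t)$ on a slightly larger interval than $[s_0,s_1]$. This function is $C^3$. By Donsker's theorem and the functional delta method, including its application to the Kaplan–Meier estimator (van der Vaart 1998, Chapters 19–20), the unsmoothed estimators of $\mathcal A$ and $\mathbb A_z$ converge jointly at rate $\sqrt n$ to a centered Gaussian limit with continuous paths.

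Smoothing adds a bias of order $n^{-3/5}$. By asymptotic equicontinuity, it changes the stochastic error by $o_p(n^{-1/2})$. The error in the derivative is
$$\|\hat{\mathcal A}'-\mathcal A'\|_\infty=O_p(n^{-1/2+1/5}+n^{-2/5})=O_p(n^{-3/10}).$$

The input $\chi=(\eta_z,\phi_z,h_z)_z$ is a smooth function of $(\mathcal A,\mathcal A',\mathbb A_0,\mathbb A_1)$. Hence $\|\hat\chi-\chi\|_\infty^2=o_p(n^{-1/2})$. Define
$$E_n=\Big(\int_{s_0}^{\,\cdot}(\hat\chi-\chi),\ \ \{\hat S_z(s_0)-S_z(s_0)\}_z\Big).$$
Expand $\hat\chi-\chi$ to first order and integrate the terms in $\hat{\mathcal A}'-\mathcal A'$ by parts. This shows that $\sqrt nE_n$ converges weakly, in the uniform norm, to a centered Gaussian limit.

**Step 2: the solution.** Eliminate $b^{(z)}$ from (5), and append the integrals of $b^{(z)}$, $x_z$ and $M_z\eta_z$ to the state. Near the true path the system has the form $\xi'=f(\xi,\chi)$ with $f$ smooth.

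Gronwall's inequality bounds $\|\hat\xi-\xi\|_\infty$ by a constant times the initial error plus $\|\hat\chi-\chi\|_\infty$. The remainder after linearizing $f$ is bounded by a constant times the square of this quantity. The coefficients of the linearized equation are $C^1$ in time. Variation of constants and integration by parts therefore give
$$\hat\xi(\cdot;\omega)-\xi=\Phi(\omega-\omega_0)+\mathcal LE_n+O(|\omega-\omega_0|^2)+o_p(n^{-1/2}),\tag{12}$$
uniformly in time and in $\omega$ near $\omega_0$. Here $\Phi$ and $\mathcal L$ are bounded linear maps.

In particular, the residual $\hat r=\hat B^{(0)}-\hat B^{(1)}$ satisfies, in $L^2[s_0,s_1]$,
$$\hat r(\omega)=J(\omega-\omega_0)+\mathcal L_0E_n+O(|\omega-\omega_0|^2)+o_p(n^{-1/2}),\tag{13}$$
for bounded linear maps $J$ and $\mathcal L_0$. With probability tending to one, a fixed neighborhood of $\omega_0$ satisfies the search restrictions. Hence $\|\hat r(\hat\omega)\|=O_p(n^{-1/2})$.

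**Step 3: consistency.** From any subsequence, extract one along which the estimated inputs converge uniformly and $\|\hat r(\hat\omega)\|\to0$, almost surely. The search restrictions make the fitted $M_z$ and $p_z$ bounded and uniformly Lipschitz. Along a further subsequence they converge uniformly to some $(\tilde M_z,\tilde p_z)$.

The fitted $b^{(z)}$ are bounded. They converge pointwise, because the last line of (5) has at most one solution. By dominated convergence, the limit solves (5) with the true inputs and has zero residual. Its two effect functions therefore equal a common function $\tilde b$.

The system preserves the constraints $\tilde M_z\mathbf 1=\mathbf 1$ and $\mathbf 1^\top\tilde p_z=S_z$. Indeed,
$$(\tilde M_z\mathbf 1)'=(\tilde M_z\eta_z)\circ(\tilde M_z\mathbf 1-\mathbf 1),\qquad(\mathbf 1^\top\tilde p_z)'=-\mathbf 1^\top\phi_z-h_z=S_z'.$$
Differentiation shows that $P_z=\tilde M_zM_z^{-1}$, $\tilde p_z$ and $\tilde b$ solve (6)–(8).

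In cases (i) and (ii), Lemma 3 shows that the limit is the true solution up to a relabeling, which leaves the criterion and the restrictions unchanged. In case (iii) we have $P_z=M_z^{-1}$, and Lemma 3(a) gives $\tilde p_z=M_z^\top p_z$. Thus $\hat\omega\to\omega_0$ in probability, after relabeling.

**Step 4: $J$ is injective.** Suppose $J\dot\omega=0$. Let dots denote derivatives of the population solution in the direction $\dot\omega$. Then $\dot b^{(0)}=\dot b^{(1)}=:\dot b$ and $\mathbf 1^\top\dot p_z=0$.

Consider first cases (i) and (ii). Put $V_z=\dot M_zM_z^{-1}$, so that $V_z\mathbf 1=0$. Abbreviate $V=V_{\sigma(z)}$ and $y=y_{\sigma(z)}$. Linearizing (6)–(8) gives
$$
\begin{aligned}
V_z'&=\operatorname{diag}(V_zy_z)+\operatorname{diag}(y_z)V_z-V_z\operatorname{diag}(y_z),\\
\dot p_z'&=V_z^\top(p_z\circ a_z)-\dot p_z\circ x_z-p_z\circ\dot x_z,\\
0&=\dot p_z^\top x_z+p_z^\top\dot x_z,
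\end{aligned}\tag{14}
$$
where $\dot x_z=g_\lambda(y,\varepsilon_zb)\circ Vy+\varepsilon_z\dot b\,g_\beta(y,\varepsilon_zb)$.

The last line of (14) for $z=0$ expresses $\dot b$ analytically in terms of the state, $y_{\sigma(0)}$ and $b$. Apply Lemma 2, with state $(V_z,\dot p_z,p_z)_z$, to the last line for $z=1$. At $y=\lambda\mathbf 1$ it reduces to $S_1g_\beta\dot b=0$. Hence $\dot b=0$.

Now set $\dot b=0$, apply Lemma 2 to the last line for each $z$, and take the gradient at $y=\lambda\mathbf 1$. This gives
$$\dot p_z+V^\top p_z=0.\tag{15}$$
The time derivative of (15) is
$$(V_z-V)^\top(p_z\circ a_z)-\dot p_z\circ\delta(y)-p_z\circ\delta_\lambda(y)\circ Vy-V^\top\{p_z\circ\delta(y)\}=0.\tag{16}$$
By Lemma 2, this is an identity in $(a_z,y)$. Note also from (14) that
$$V_{z,kj}'=(y_{zk}-y_{zj})V_{z,kj},\qquad k\ne j.\tag{17}$$

In case (i), the coefficient of $a_z$ in (16) gives $V_0=V_1$. Then (17) gives $(\Delta_k-\Delta_j)V_{kj}=0$, where $\Delta=y_0-y_1$. So the off-diagonal entries vanish at rational times.

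In case (ii), work on a subinterval where $\delta_\lambda(\lambda)\ne0$ for some $\lambda$. The off-diagonal entries of the Jacobian of (16) at $\lambda\mathbf 1$ give $p_{zk}V_{kj}+p_{zj}V_{jk}=0$. In the time derivative of this relation, the coefficient of $a_{zk}$ is $-p_{zk}V_{kj}$. By Lemma 2, it vanishes.

In both cases, (17) shows that the off-diagonal entries of $V_z$ vanish at all times. Since $V_z\mathbf 1=0$, we have $V_z=0$, and (15) gives $\dot p_z=0$. Thus $\dot\omega=0$.

In case (iii), the linearized equations are
$$\dot p_z'=-\dot p_z\circ(\eta_z+\varepsilon_zb\mathbf 1)-\varepsilon_z\dot b\,M_z^\top p_z,\qquad \dot p_z^\top\eta_z+\varepsilon_z\dot b\,S_z=0,$$
where $M_z$ and $p_z$ are the true quantities and $\eta_z=M_z^{-1}y_z$. Eliminate $\dot b$ using arm 0, and apply Lemma 2 with state $(M_z,p_z,\dot p_z)_z$ to the constraint for arm 1. Evaluating at $y_1=\lambda\mathbf 1$ gives $\dot b=0$. A second application makes $\dot p_z^\top M_z^{-1}y_z=0$ an identity in $y_z$. Hence $\dot p_z=0$, and again $\dot\omega=0$.

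**Step 5: the limit.** The map $J$ is injective on a finite-dimensional space, so it is bounded below. Consistency and (13) then give $\hat\omega-\omega_0=O_p(n^{-1/2})$.

Let $\omega_n=\omega_0-(J^*J)^{-1}J^*\mathcal L_0E_n$, which minimizes the norm of the linear part of (13). By orthogonality and the near-optimality of $\hat\omega$,
$$\|J(\hat\omega-\omega_n)\|^2=\|\hat r(\hat\omega)\|^2-\|\hat r(\omega_n)\|^2+o_p(n^{-1})\le o_p(n^{-1}).$$
Substitution into (12) gives
$$\sqrt n\{\hat\xi(\cdot;\hat\omega)-\xi\}=\{\mathcal L-\Phi(J^*J)^{-1}J^*\mathcal L_0\}\sqrt nE_n+o_p(1).$$
By Step 1, the right side converges weakly to a centered Gaussian process. The estimator $\hat B$ and the fitted cumulative hazards are linear functions of $\hat\xi$, which completes the proof. ∎
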